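# Minimizing Beam-On Time by Column Generation Can Take Exponentially Many Iterations, Even with Neame's Dual Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper the column generation method of Boland, Hamacher and Lenzen for minimizing the beam-on time of a multileaf collimator is analyzed. The method is started from the decomposition into single bixels, keeps these columns, and adds one optimally priced shape matrix per iteration. It is shown that on $m\times n$ intensity matrices with $n\ge m^{1+\varepsilon}$ its worst-case number of iterations is $n^{\Theta(m)}$, a fixed power of the number of all shape matrices. On $n\times n$ matrices it can need $2^{\Omega(n)}$ iterations. The lower bounds hold for every choice of optimal dual solutions, every tie-breaking rule and every policy for deleting unused generated columns. Throughout these iterations the beam-on time exceeds $mn/3$ times the optimum, although the starting solution is always within a factor $mn$. We then prove a lower bound of $2^{\Omega(m)}$, with $n=O(m^2\log m)$, when the duals are stabilized by exponential smoothing with factors bounded away from one. The intensities in the examples have $O(m\log n)$ bits.

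## 1 Introduction

In intensity modulated radiation therapy, a prescribed intensity profile is delivered as a superposition of uniform fields, each shaped by the leaves of a multileaf collimator (MLC). The total time for which the beam is switched on should be as small as possible.

[Boland et al., 2004] wrote this problem as a linear program with one variable per shape, and showed that pricing is a shortest path problem. Polynomial solvability follows from the equivalence of separation and optimization. They also conclude that column generation can solve the problem in polynomial time. Their argument, however, relies on the ellipsoid method. It gives no bound for the procedure which alternates between the master problem and the shortest path problem.

We show that their theorem cannot be extended to this procedure, even if only a very rough approximation is wanted. Started from the single-bixel decomposition, and adding one best column at a time, the procedure can spend $n^{\Omega(m)}$ iterations at an approximation ratio above $mn/3$ when $n\ge m^{1+\varepsilon}$. Both quantities are best possible up to the constants: there are only $n^{O(m)}$ shapes, and the initial ratio is at most $mn$. An exponential bound remains when the dual solutions are smoothed by the rule of [Neame, 1999], a standard remedy for slow convergence. The examples use exponentially large intensities.

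Section 2 specifies the method and discusses earlier work. The intensity matrices are constructed in Section 3. Section 4 treats the plain method and Section 5 the smoothed one.

## 2 Generating Shape Matrices

We identify cell $j$ of a row with the interval $[j-1,j]$. A pair of leaves then exposes a closed interval with integer ends in $[0,n]$, which is a single point if the pair is closed. Interleaf motion is excluded exactly when the intervals of any two consecutive rows intersect. The $(0,1)$ matrix of exposed cells is then a **shape matrix**, or shape, and we identify it with its set of cells. A shape with one cell is a **unit**. For a vector $v$ we write $v(S)=\sum_{e\in S}v_e$.

Let $\mathcal I$ be a nonnegative integer $m\times n$ matrix. For a **pool** $\mathcal P$ of shapes, the master problem and its dual are

$$\min\Big\{\sum_{S\in\mathcal P}\alpha_S:\ \sum_{S\in\mathcal P}\alpha_SS=\mathcal I,\ \alpha\ge0\Big\},\qquad \max\Big\{\sum_e I_ev_e:\ v(S)\le1\ \ \forall S\in\mathcal P\Big\}.\tag{1}$$

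The minimal beam-on time $z^*$ is the value of (1) for the pool of all shapes.

Fix $0\le\gamma<1$. **Column generation with smoothing bound $\gamma$** starts with the pool of all units. Iteration $\tau=1,2,\dots$ consists of four steps.

1. Compute any optimal solutions $\alpha$ and $v^\tau$ of (1). Stop if $v^\tau(S)\le1$ for all shapes $S$.
2. Choose any $\gamma_\tau\in[0,\gamma]$ and put $w^\tau=\gamma_\tau w^{\tau-1}+(1-\gamma_\tau)v^\tau$, where $w^0=v^1$.
3. Optionally, delete shapes with $\alpha_S=0$ which are not units.
4. Add any one shape maximizing $w^\tau(S)$.

The case $\gamma=0$ is the **plain method**, and constant $\gamma_\tau$ gives Neame's rule. A **run** is any sequence of permitted choices.

The initial value of (1) is $\sum_eI_e\le mn\,z^*$, because $z^*\ge\max_eI_e$. Without deletion, the plain method never adds a shape twice, so it stops within $(n+1)^{2m}$ iterations.

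The beam-on time problem itself is well understood. Direct combinatorial algorithms, which also give integer optimal solutions, are due to [Kamath et al., 2003], [Baatar et al., 2005] and [Kalinowski, 2005]. Column generation remains in use because it carries over to dose-based objectives ([Romeijn et al., 2005]) and to other collimators ([Gören, 2014]). Its convergence in treatment planning is examined by [Carlsson and Forsgren, 2008], and smoothing rules are studied by [Pessoa et al., 2018]. We know of no published superpolynomial lower bound for (1).

Lower bounds do exist for related methods. [Klein and Young, 2015] bound the number of oracle calls of Dantzig-Wolfe-type approximation algorithms. [Nesterov, 2004] presents an exponential example for Kelley's cutting plane method, which uses unfavourable choices among the minimizers of the model. Closest to our work are the exponential bounds of [Zhang and Sandholm, 2024] for the double oracle algorithm in zero-sum games, some of which hold for all tie-breaking rules. In these examples the function or the game can be designed. In (1), all costs are one and the columns are determined by $m$ and $n$, so only the right-hand side is available. The idea of making an algorithm count by nesting small networks is taken from [Zadeh, 1973] and [Disser and Skutella, 2019].

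## 3 A Family of Intensity Matrices

### The pattern

For $j=1,\dots,N$, **ring** $j$ consists of the integer points $(y,x)$ with $|y|+|x|=3j-1$. Here $y$ is the row coordinate. Rings of smaller index are *inside* ring $j$. The **nodes** are the points of the rings together with the links $(\pm3j,0)$, $1\le j<N$. Two nodes are adjacent if their $y$-coordinates differ by one and their $x$-coordinates by at most one.

Each ring has two distinguished nodes, its **bundles**. In a **switch ring** they are $(-(3j-2),-1)$ and $(3j-2,1)$. In a **delay ring** they are $(0,\pm(3j-1))$.

```
. . . . . o . . . . .
. . . . 2 . o . . . .
. . . o . + . o . . .
. . o . . o . . o . .
. o . . 1 . o . . o .
o . . o . . . o . . o
. o . . o . 1 . . o .
. . o . . o . . o . .
. . . o . + . o . . .
. . . . o . 2 . . . .
. . . . . o . . . . .
```

Figure 1: *The pattern for two switch rings. Digits mark the bundles and + marks the links.*

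Nodes of different rings are not adjacent. A link $(\pm3j,0)$ is adjacent only to the nearby tip of ring $j$ and to the two nearby nodes of ring $j+1$ with $x=\pm1$.

A downward path from the top row to the bottom row therefore follows the left or the right half of some ring $j$. It crosses each ring $i>j$ once at the top and once at the bottom, each time through either $x=-1$ or $x=1$. Each half of a ring contains exactly one bundle. A crossing of a switch ring may use or avoid a bundle, and a crossing of a delay ring meets none.

### The matrix

Each bundle holds between $1$ and $Q$ **gates**, and each gate $g$ has a **bonus** $\beta_g\in\{1,\dots,q\}$. Put $W=8qQ$ and assume

$$m\ge36N,\qquad n\ge6NW.\tag{2}$$

Replace each position of the $(6N-1)\times(6N-1)$ pattern by a tile with three rows and $W$ columns, and place the result in the upper left corner of $\mathcal I$. In the tile of a node, the first and third rows are positive throughout. The middle row contains:

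- for a node which is not a bundle, one run of $6q$ positive cells at the left end;
- for a bundle, one run of $6q+\beta_g$ positive cells for each gate $g$. These runs start at offsets $0,8q,16q,\dots$, and $g$ is identified with cell number $3q+1$ of its run.

All other cells in the first $18N-3$ rows are zero. The remaining rows, at least $m/2$ in number, are positive throughout and form the **block**. Positive cells other than gates are **walls**.

A gate of ring $j$ has intensity $(2Q+1)^{j-1}$. A wall above the block has intensity $M=(2Q+1)^N$. Each cell of the block has intensity $5T$, where $T\ge M$ is the sum of all entries above the block. Thus all entries have $O(m\log n)$ bits.

A **bar** is a maximal run of positive cells in a row. A **route** is a shape consisting of one whole bar in every row. Nodes in the same row of the pattern are at least two apart, and tiles in consecutive rows of the pattern touch exactly when their nodes are adjacent. Hence routes correspond to the paths described above, with a choice of one gate in each bundle visited. Put

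$$\Lambda=(6N-1)(2W+6q)+(m-18N+3)n,\qquad H=\Lambda-1\ge80NqQ.$$

For a vector indexed by gates, such as $\beta$, we write $\beta(S)$ for its sum over the gates of $S$. We have obtained the following description.

**Lemma 3.1** *Every route $S$ has a **level** $j$ such that $S$ contains exactly one gate of ring $j$, called its **key**, at most one gate from each bundle of each switch ring $i>j$, and no other gates. Every such set of gates belongs to a route. Moreover, $S$ has fewer than $2N$ gates and $|S|=\Lambda+\beta(S)$.*

### The master problem

Call a shape **void** if it covers a zero of $\mathcal I$, and call a pool **regular** if it consists of all units and some routes and void shapes. For a vector $v$, the **surplus** of gate $g$ is

$$p_g=\beta_g-1+v_g.$$

If $v=1$ on all walls, then $v(S)=\Lambda+p(S)$ for each route $S$. The dual constraints for the unit of $g$ and for a route $S$ then read

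$$p_g\le\beta_g,\qquad p(S)\le-H.\tag{3}$$

Let $\alpha$ and $v$ be optimal for a regular pool. Void shapes have weight zero, and the routes with a given key have total weight at most the intensity of that key. So the routes of level below $j$ have total weight at most

$$\sum_{i<j}2Q(2Q+1)^{i-1}=(2Q+1)^{j-1}-1.$$

In the same way, all routes together have weight less than $M$. Therefore the unit of every wall has positive weight, and $v=1$ on walls by complementary slackness.

Similarly, for every gate $g$, either its unit or a route with key $g$ has positive weight, and the corresponding constraint in (3) is tight. Thus

$$p_g=\min\Big(\{\beta_g\}\cup\{-H-p(S\setminus\{g\}):\ S\in\mathcal P\text{ is a route with key }g\}\Big).\tag{4}$$

The right-hand side involves only rings outside that of $g$, so (4) has a unique solution.

Finally, the unit of each block cell has weight above $5T-M\ge4T$, so the value of (1) exceeds $2Tmn$. The block is itself a shape, and using it together with units gives $z^*\le6T$. This proves the next lemma.

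**Lemma 3.2** *For a regular pool the value of (1) exceeds $(mn/3)z^*$. Every optimal dual solution equals $1$ on walls, and its surpluses are the unique solution of (4). If $p_g<\beta_g$, then every optimal $\alpha$ gives positive weight to a tight route with key $g$.*

### The pricing problem

Let $w$ equal $1$ on walls, and let its surpluses satisfy $p\le\beta$, with $p_g>0$ for at least one gate. Assign to row $i$ the nominal length $\ell_i=W$, $6q$ or $n$, according to whether it is an outer tile row, a middle tile row or a block row. These lengths sum to $\Lambda$. Let $P_i$ be the maximum of $0$ and the surpluses in row $i$.

Take the innermost ring $j$ having a gate of positive surplus, and use a gate of largest surplus in it as a key. From each bundle of a switch ring outside $j$, take a best gate if its surplus is positive. Each switch bundle has a row to itself, and all delay bundles share one row. The resulting route therefore collects $P_i$ in all rows but at most two, and its $w$-value is at least

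$$\Lambda+\sum_iP_i-2q.\tag{5}$$

Now let $S$ be any shape which is not void. Each nonempty row of $S$ lies in a bar, and row $i$ contributes at most $\ell_i+P_i$ to $w(S)$. Suppose some row of $S$ is empty, or lies in the bar of a gate without containing that gate. This row contributes at most $4q-1\le\ell_i-2q-1$, so $w(S)$ is less than (5). If there is no such row, then $S$ is contained in a route with the same gates. That route has strictly larger value unless it equals $S$. We conclude as follows.

**Lemma 3.3** *Let $w=1$ on walls and $w\le1$ on gates, and let some gate have positive surplus. Then every shape maximizing $w(S)$ is void or is a route of maximum total surplus.*

## 4 A Lower Bound for the Plain Method

From now on the bonuses satisfy two conditions.

- The gates of a switch ring form pairs numbered $1,2,\dots$, with one gate of each pair in each bundle. Both gates of a pair have the same bonus, which increases strictly with the number of the pair.
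- All gates of a delay ring have the same bonus, which is smaller than every bonus inside that ring.

A **configuration** declares each gate **open** or **shut**. In a delay ring the choice is arbitrary. A switch ring $j$ has a **digit** $c_j\ge0$, and its open gates are those of the pairs $1,\dots,c_j$. For any ring $j$, let $C_j$ be the union of the pairs $c_i$ over all switch rings $i>j$ with $c_i>0$.

A route is **current** for a gate $g$ of ring $j$ if its set of gates is $C_j\cup\{g\}$. It is **spent at ring $i$** if it contains both gates of a shut pair of the switch ring $i$, and its gates outside ring $i$ are exactly $C_i$.

A regular pool is **settled** if each of its routes is spent or is current for a shut gate, and every shut gate has a current route in the pool. The initial pool is settled, with all gates open.

For a settled pool, the surplus of a gate $g$ in ring $j$ is

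$$p_g=\beta_g\ \text{ if $g$ is open},\qquad p_g=-H-\beta(C_j)\ \text{ if $g$ is shut}.\tag{6}$$

Indeed, these values make the current routes in the pool tight, while a spent route has $p(S)\le-2H+2Nq<-H$. Hence they solve (4).

We consider three **moves**.

**(A)** *Add to a settled pool a current route of an open gate in a delay ring.* The pool is settled again once this gate is declared shut.

**(B)** *Let the pool be settled, let $j$ be a switch ring with $c_j>0$, and let all gates inside ring $j$ be shut. Add a current route of $g$, where $\{g,g'\}$ is pair $c_j$.* We call the new pool **half-settled** and leave the configuration unchanged. Its surpluses are those of (6), except that

$$p_g=-H-\beta(C_j),\qquad p_h=-\beta_g\ \text{ for all gates $h$ inside ring }j.\tag{7}$$

To check this, note that for $i<j$ we have $C_i=C_j\cup\{g,g'\}$, so these values give $p(C_i)=-H+\beta_g$. All current routes in the pool are therefore tight. A route spent at a ring $i<j$ contains $C_i$ and at least three gates inside ring $j$, so it is strictly slack. A route spent at a ring $i\ge j$ still has two gates of surplus at most $-H$, so it too is strictly slack. Thus (4) holds.

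**(C)** *Add to this half-settled pool a current route of $g'$.* Decrease $c_j$ by one and open all gates inside ring $j$. We call this a **reset at ring $j$**. Routes which were current for a gate inside ring $j$, or spent at a ring inside $j$, are now spent at ring $j$. The sets $C_i$ with $i\ge j$ are unchanged. Hence the pool is settled.

In settled and half-settled pools, the only tight routes are the current ones. By Lemma 3.2, each gate that has a current route in the pool keeps one after deletion. We have shown the following.

**Lemma 4.1** *Settled and half-settled pools have the surpluses (6) and (7). Both properties are preserved by Step 3 and by the addition of a void shape. Moves (A) and (C) give a settled pool, and move (B) gives a half-settled pool.*

Next we compare routes all of whose gates are open. If ring $l$ has an open gate, let $b_l$ be the largest bonus of such a gate. A route of level $l$ with only open gates has $\beta(S)\le\beta(C_l)+b_l$. Equality holds exactly for the current routes of open gates of bonus $b_l$.

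Suppose that a ring $j<l$ also has an open gate. If $l$ is a switch ring, then $\beta(C_j)\ge\beta(C_l)+2b_l$. If $l$ is a delay ring, then $\beta(C_j)\ge\beta(C_l)$ and $b_j>b_l$. In both cases level $j$ is strictly better, which gives the next lemma.

**Lemma 4.2** *Suppose ring $j$ has an open gate. Among the routes of level at least $j$ with only open gates, $\beta(S)$ is maximized exactly by the current routes of the open gates of largest bonus in ring $j$.*

For the plain method we take $N$ switch rings, each with $Q=q$ pairs, where pair $c$ has bonus $c$. As long as some digit is positive, Lemmas 3.2 and 3.3 show that Step 4 adds a void shape or a route of maximum surplus. A route containing a gate of surplus at most $-H$ has negative total surplus and is not chosen.

Suppose the pool is settled, and let $j$ be the innermost ring with $c_j>0$. By (6) and Lemma 4.2, adding a route of maximum surplus is move (B) at ring $j$.

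Suppose the pool is half-settled at ring $j$. Consider a route of level below $j$ which avoids all gates of surplus at most $-H$. It collects at most $c_j-1$ in the bundle of $g$, at most $c_j$ in the bundle of $g'$, and at most $-c_j$ inside ring $j$. Its surplus is thus at most $\beta(C_j)+c_j-1$. A current route of $g'$ has surplus $\beta(C_j)+c_j$, and by Lemma 4.2 all other routes of level at least $j$ which avoid $g$ are worse. So adding a route of maximum surplus is move (C).

Each reset decreases the number with digits $c_N\dots c_1$ in base $q+1$ by exactly one, and this number starts at $(q+1)^N-1$. The pool remains regular until it reaches zero. Together with Lemma 3.2, this proves our first main result.

**Theorem 4.3** *Let $N,q\ge1$, $m\ge36N$ and $n\ge48Nq^2$. There is an $m\times n$ intensity matrix, with entries of $O(m\log n)$ bits, on which every run of the plain method has beam-on time above $(mn/3)z^*$ in each of its first $(q+1)^N$ iterations.*

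For $m=n\ge48$ and $q=1$ this gives $2^{\lfloor n/48\rfloor}$ iterations. For $m\ge36$ and $n\ge2m$, the choice $N=\lfloor m/36\rfloor$ and $q=\lfloor\sqrt{n/(2m)}\rfloor$ gives at least

$$\Big(\frac n{2m}\Big)^{\lfloor m/36\rfloor/2}$$

iterations. We compare this with the upper bound $(n+1)^{2m}$ from Section 2.

**Corollary 4.4** *For fixed $\varepsilon>0$, large $m$ and $n\ge m^{1+\varepsilon}$, the worst-case number of iterations of the plain method without deletion is $n^{\Theta(m)}$.*

**Example 4.5** *Let $N=2$ and $q=1$, with gates $a,a'$ in ring 2 and $b,b'$ in ring 1. Table 1 shows a run, omitting iterations which add void shapes. After the fourth route, the first two are slack and ring 1 has to be treated again.*

Table 1: Surpluses and added routes for the pattern of Figure 1

| $p_a$ | $p_{a'}$ | $p_b$ | $p_{b'}$ | Gates of the added route |
|---|---|---|---|---|
| $1$ | $1$ | $1$ | $1$ | $a,a',b$ |
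| $1$ | $1$ | $-H-2$ | $1$ | $a,a',b'$ |
| $1$ | $1$ | $-H-2$ | $-H-2$ | $a$ |
| $-H$ | $1$ | $-1$ | $-1$ | $a'$ |
| $-H$ | $-H$ | $1$ | $1$ | $b$ |
| $-H$ | $-H$ | $-H$ | $1$ | $b'$ |

## 5 A Lower Bound under Dual Smoothing

With smoothing, a gate which has just been reopened can still look shut to the pricing problem, so the method might skip part of the count. Delay rings prevent this. Before a reset, they hold the method up until the gates further inside have a common recent history. After a reset, they absorb the choices made while that history fades.

Let $k\ge1$ and

$$R=\Big\lceil\frac{2\ln(mn)}{1-\gamma}\Big\rceil,\qquad\text{so that}\quad\gamma^R\le(mn)^{-2}\quad\text{and}\quad1-\gamma\ge1/R.\tag{8}$$

Put $N=2k+1$, $q=k+1$ and $Q=2R$, and assume (2). The even rings are switch rings, each with a single pair of bonus $q$. For $i=0,\dots,k$, ring $2i+1$ is a delay ring with $4R$ gates of bonus $q-i$.

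Call the $R$ iterations following a reset **early**, and all others **late**. We prove by induction on $\tau$ that, while some digit is positive, every added shape is void or obeys the following rules.

- **(i)** In a late iteration with a settled pool, it makes move (A) or (B) in the innermost ring that has an open gate.
- **(ii)** In an iteration with a half-settled pool, it makes move (C).
- **(iii)** In an early iteration following a reset at ring $j$, it makes move (A) in a ring of index at most $j+1$.

Assume that the rules held before iteration $\tau$. Every reset reopens the $4R$ gates of ring 1, and all of them must be shut before the next move (B). Hence resets are more than $4R$ iterations apart, and half-settled pools occur only in late iterations.

**Smoothed surpluses.** Let $p^\tau$ and $\tilde p^\tau$ be the surpluses of $v^\tau$ and $w^\tau$. By Lemma 3.2, $w^\tau=1$ on walls, and

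$$\tilde p^\tau=\gamma_\tau\tilde p^{\tau-1}+(1-\gamma_\tau)p^\tau,\qquad\tilde p^0=\beta.\tag{9}$$

By (6) and (7), the difference $\beta_g-p_g$ is zero, or one less than the size of a route, or between $0$ and $2q$. So all vectors in (9) lie between $\beta-mn$ and $\beta$. Moreover,

$$p^\tau_g\le-H\quad\Longrightarrow\quad\tilde p^\tau_g\le q-H/R\le-2Nq,\tag{10}$$

and every route containing such a gate has negative smoothed surplus.

The **window** consists of the last $R$ iterations, including $\tau$, or of all iterations so far if $\tau<R$. Let $\hat p$ be the result of running (9) over the window only, starting from $\beta$. By (8), $|\hat p_g-\tilde p_g^\tau|\le1/(mn)$. A gate whose surplus was $\beta_g$ throughout the window has $\hat p_g=\beta_g$.

In each case below there is a route all of whose gates have this last property. Its smoothed surplus is positive, so Lemma 3.3 applies. If the added shape $S$ is not void, it is therefore a route, and:

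> (∗) $S$ has no gate with $p_g^\tau\le-H$, and no route exceeds $\hat p(S)$ by $1/(4N)$ or more.

Here we used (10) and the inequality $4N/(mn)<1/(4N)$.

**Rule (i).** In a late iteration with a settled pool, every open gate has been open throughout the window. By (∗) and the integrality of the bonuses, $S$ maximizes $\beta(S)$ among the routes with only open gates. Lemma 4.2 gives (i).

**Rule (ii).** Let the pool be half-settled at ring $j$, with pair $\{g,g'\}$ as in move (B). All open gates except $g$ have $\hat p=\beta$. When move (B) was made, every gate inside ring $j$ had smoothed surplus at most $-q$, by (10). This has remained true, by (7) and (9).

The route $S$ avoids $g$. If its level were below $j$, then keeping its gates outside ring $j$ and taking $g'$ as the key would strictly increase $\tilde p^\tau(S)$. So its level is at least $j$, and (∗) and Lemma 4.2 give (ii).

**Rule (iii).** We first count the gates shut in early iterations. Fix a delay ring $l$, and divide the run into **periods** at the resets at rings outside $l$. Within a period there is at most one reset at ring $l-1$. By (iii), a gate of ring $l$ can be shut early only after that reset or after the reset which began the period. So at most $2R$ gates of ring $l$ are shut early in any one period.

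Now let $\tau$ be early, following a reset at ring $j$ made in iteration $\tau_0$. Then $c_j=0$. The count has two consequences.

*(a) Ring $j+1$ has an open gate.* From the beginning of its present period until $\tau_0$, ring $j$ had open gates. By (i), no gate of ring $j+1$ has been shut late in this period. So at most $2R$ of its $4R$ gates are shut.

*(b) In each iteration of the window up to $\tau_0$, all gates of rings $1,\dots,j-2$ had the same surplus.* All gates of ring $j-1$ were shut at $\tau_0$, so at least $2R$ of them were shut late in the period that ended then. By (i), when the first of these was shut, all gates of rings $1,\dots,j-2$ were already shut. This was no later than iteration $\tau_0-2R$. They stayed shut until $\tau_0$, since a reset inside ring $j-1$ needs an open gate there. During this time the sets $C_l$ with $l\le j-2$ coincided, so (6) and (7) give (b).

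Open gates outside ring $j$ have $\hat p=\beta$, because the previous reset lies before the window. By (a), there is a route of level $j+1$ with only such gates and with value at least $\beta(C_j)+1$.

If $S$ has level above $j$, then (∗) and Lemma 4.2 show that it makes move (A) in ring $j+1$. Level $j$ is impossible, since that ring is shut. If $S$ has level below $j$, its gates outside ring $j$ are exactly $C_j$, for otherwise replacing them by $C_j$ would gain at least $1$. In particular, if its level is $j-1$, it makes move (A).

It remains to consider a level of at most $j-2$. Only moves (A), fewer than $R$ of them, have occurred since the reset. So all switch gates inside ring $j$ are open, and so is some gate of ring 1.

By (b), each open gate $h$ of rings $1,\dots,j-2$ has $\hat p_h=\mu+\lambda\beta_h$, where $\mu$ and $\lambda\ge0$ do not depend on $h$. Put $x=\mu+\lambda q$. Then $\hat p_h\le x$ for all these gates, with equality for the switch gates and the gates of ring 1. By (∗), the gates of $S$ inside ring $j$ contribute at least $3/4$ to $\hat p(S)$. There are fewer than $2N$ of them, so $x>1/(4N)$.

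If $S$ omitted a gate of a switch ring inside $j$ which it crosses, adding that gate would gain $x$. If its key were a switch gate, adding the other gate of the pair and an open gate of ring 1 would gain $2x$. Both changes give routes by Lemma 3.1, and both contradict (∗). Hence $S$ is a current route of an open gate in a delay ring. This proves (iii) and completes the induction.

Each reset decreases the binary number formed by the $k$ digits by one, and the pool remains regular until this number is zero. If $m\ge36N$, then $6NW=96NqR\le m^2R$, so (2) holds whenever $n\ge m^2R$. With Lemma 3.2 we obtain our second main result.

**Theorem 5.1** *Let $0\le\gamma<1$, $k\ge1$, $m\ge72k+36$ and $n\ge m^2R$, with $R$ as in (8). There is an $m\times n$ intensity matrix, with entries of $O(m\log n)$ bits, on which every run of column generation with smoothing bound $\gamma$ has beam-on time above $(mn/3)z^*$ in each of its first $2^k$ iterations.*

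For fixed $\gamma$, this gives $2^{\Omega(m)}$ iterations with $n=O(m^2\log m)$. The matrix still has polynomial size if $1/(1-\gamma)$ grows polynomially in $m$. The factors $\gamma_\tau$ may be chosen adaptively, with full knowledge of $\mathcal I$.

## 6 Conclusion and Further Research

We have shown that polynomial pricing does not make column generation polynomial for the minimal beam-on time problem. From the single-bixel start, the plain method can be forced to generate a fixed power of the number of all shapes before it improves on the trivial approximation ratio by more than a factor of three. Tie-breaking, the choice of optimal duals and the deletion of unused generated columns cannot prevent this. Neame's smoothing still leaves exponentially many iterations.

The examples do not describe clinical data, where intensities are small. It is open whether every run can be forced to be exponentially long when the intensities are polynomially bounded. The proofs also do not cover adding several columns per iteration, smoothing towards the best dual solution found so far ([Wentges, 1997]), or stabilization terms in the master problem.
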